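# Which dictionaries can be factorized? Near-diagonalization with dimension-free ℓ₁ distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreau and Bruna relate the speed of learned sparse coders to a factorization $B=A^\top SA-R$ of the Gram matrix, where $S$ is diagonal, $R\succeq0$ is small, and the orthogonal matrix $A$ does not distort the $\ell_1$ norm too much. Delocalized eigenvectors appear to obstruct it.

We characterize the dictionaries for which this factorization exists with a distortion independent of the dimension. Every symmetric $m\times m$ matrix with absolute row sums at most one has a factorization with $\operatorname{tr}R\le\varepsilon m$ in which $A$ is a product of $\varepsilon^{-O(1)}$ layers of disjoint plane rotations. Nothing is assumed about eigenvectors or geometry, so expanders are included. If the spectrum has no thinly populated interval, $R$ is also small in operator norm. It follows that the existence of the factorization is decided by a semidefinite program. The distortion obtained is exponential in a power of $1/\varepsilon$, and we prove that this is unavoidable.

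## 1 Introduction

Given a dictionary $D\in\mathbb R^{n\times m}$ and a signal $x$, sparse coding minimizes
$$F_x(z)=\tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1 .$$
The algorithm ISTA majorizes the Gram matrix $B=D^\top D$ by a multiple of the identity. Its trained version, LISTA (Gregor and LeCun, 2010), needs far fewer steps in practice. To explain this, Moreau and Bruna (2017) majorize $B$ by $A^\top SA$ and threshold in the basis $A$, which gives their network FacNet. Their error bound has two competing terms, the residual $R=A^\top SA-B$ and the change in the $\ell_1$ norm under $A$. The identity leaves the norm unchanged but has a large residual. The eigenbasis has no residual but can distort the norm by $\sqrt m$.

We ask the following question: *for which dictionaries can the residual be made arbitrarily small at a distortion that does not grow with the dimension?* Later analyses of LISTA concern sparse recovery (Chen et al., 2018) or step sizes (Ablin et al., 2019). The closest work is on approximate diagonalization by few plane rotations (Kondor et al., 2014; Le Magoarou et al., 2018). The latter authors observe empirically that $O(m\log m)$ rotations give constant error for several families of graph Laplacians. Frerix and Bruna (2019) show that approximating a generic orthogonal matrix takes $\Omega(m^2/\log m)$ rotations. If the basis must be local in a given geometry, near-diagonalization in norm is possible on the line (see Bols, 2026) and can fail in the plane (Li and Willett, 2018). For exact decompositions into positive rank-one terms, a loss of order $\sqrt m$ in entrywise $\ell_1$ norm can be forced even without orthogonality (Bandeira et al., 2024).

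Our answer is that $B$ needs only a tight majorant that is bounded on $\ell_1$. The necessity of this condition is elementary. Its sufficiency is a dimension-free spectral theorem: every $\ell_1$-bounded symmetric matrix is nearly diagonalized by a bounded number of layers of plane rotations. In particular, $O(m)$ rotations give any fixed relative Frobenius error for the Laplacian of every bounded-degree graph. We know of no earlier result of this kind that covers expanders.

Section 2 states the results and interprets them. Section 3 constructs the factorization. Section 4 gives dictionaries that limit any improvement. Two proofs are deferred to the appendices.

## 2 Factorizations with Dimension-free Distortion

### 2.1 Distortion, Residual and Depth

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|M\|_{1\to1}$ for the largest absolute column sum. For unit-norm atoms, $\|B\|_{1\to1}-1$ is the largest total correlation of an atom with the others.

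A *factorization* of a symmetric $B\in\mathbb R^{m\times m}$ is a pair $(A,S)$, with $A$ orthogonal and $S$ diagonal, such that $R=A^\top SA-B\succeq0$. Its *distortion* is
$$\kappa(A)=\max(\|A\|_{1\to1},\|A^\top\|_{1\to1}),$$
the least $\kappa$ such that $\kappa^{-1}\|z\|_1\le\|Az\|_1\le\kappa\|z\|_1$ for all $z$.

The residual enters the bounds of Moreau and Bruna through $v^\top Rv$, where $v$ is the error of the current iterate. The relevant size is thus $\operatorname{tr}R/m$ for isotropic errors, and $\|R\|$ in the worst case.

A *layer* is an orthogonal matrix that is block diagonal, with blocks of size at most two, after relabelling the coordinates. The *depth* of $A$ is the least number of layers with product $A$. A matrix of depth $d$ has $\kappa(A)\le2^{d/2}$ and at most $2^d$ nonzero entries in each row and column. Permutations have depth at most two, being products of two involutions. Every orthogonal matrix has depth at most $m^2$.

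Let $b_-$ and $b_+$ be the extreme eigenvalues of $B$. We define $g_\varepsilon(B)$ as the supremum of the lengths of the open intervals in $[b_-,b_+]$ that contain at most $\varepsilon m$ eigenvalues, counted with multiplicity. It is zero if $b_-=b_+$.

### 2.2 Non-asymptotic Analysis

**Theorem 1 (Shallow factorization).** *There is an absolute constant $C$ with the following property. Let $B\in\mathbb R^{m\times m}$ be symmetric with $\|B\|_{1\to1}\le1$, and let $0<\varepsilon\le1/2$. Then $B$ has a factorization in which $A$ has depth at most $\varepsilon^{-C}$ and*
$$\operatorname{tr}R\le\varepsilon m,\qquad \frac{\varepsilon}{13}I\preceq R\preceq\big(g_\varepsilon(B)+\varepsilon\big)I .$$
*In particular, $\kappa(A)\le2^{\varepsilon^{-C}}$.*

The proof is in Section 3. To deduce a characterization, normalize the Gram matrix so that $0\preceq B\preceq I$. For $\kappa,K\ge1$, set
$$\rho_B(\kappa)=\inf\{\operatorname{tr}R/m:\ (A,S)\text{ a factorization of }B,\ \kappa(A)\le\kappa\},$$
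$$\tau_B(K)=\min\{\operatorname{tr}(M-B)/m:\ M\succeq B,\ \|M\|_{1\to1}\le K\}.$$
The first is a nonconvex problem over the orthogonal group. The second is a semidefinite program.

**Theorem 2 (Factorization certificate).** *For $0\preceq B\preceq I$ and $0<\varepsilon\le1/2$,*
$$\rho_B\big(2^{(K/\varepsilon)^C}\big)\le\tau_B(K)+\varepsilon,\qquad \tau_B(2\kappa^2/\varepsilon)\le\rho_B(\kappa)+\varepsilon .$$
*The first bound is achieved at depth at most $(K/\varepsilon)^C$.*

**Proof.** For the first bound, take an optimal $M$ and apply Theorem 1 to $M/K$ with accuracy $\varepsilon/K$.

For the second, let $(A,S)$ be a factorization with $\kappa(A)\le\kappa$. Since $(I,I)$ is admissible, we may assume $\operatorname{tr}S\le m$. The matrix $\tilde B=ABA^\top\succeq0$ is majorized by both $S$ and $I$. Write a vector as $u=u_1+u_2$, where $u_1$ keeps the coordinates with $S_{ii}\le1/\varepsilon$. Then
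$$u^\top\tilde Bu\le(1+\varepsilon)u_1^\top\tilde Bu_1+(1+1/\varepsilon)u_2^\top\tilde Bu_2\le u^\top S'u,$$
where $S'$ is diagonal with $S'_{ii}=(1+\varepsilon)\min(S_{ii},1/\varepsilon)$. Hence $M=A^\top S'A$ satisfies $M\succeq B$, $\operatorname{tr}M\le\operatorname{tr}S+\varepsilon m$ and $\|M\|_{1\to1}\le2\kappa^2/\varepsilon$. ∎

Call a family of normalized Gram matrices, of arbitrary sizes, *factorizable* if $\sup_B\rho_B(\kappa)\to0$ as $\kappa\to\infty$. By Theorem 2, this holds **if and only if** $\sup_B\tau_B(K)\to0$ as $K\to\infty$. The bases can then always be taken of bounded depth.

### 2.3 Interpretation

#### 2.3.1 Eigenvectors do not decide

The function $\tau_B(K)$ is convex in $B$. Averages of two factorizable families are therefore factorizable, however their eigenbases are related.

On the other hand, one eigenbasis can carry both behaviours. Let $B$ be the circulant projection onto a symmetric set $\Omega\subset\mathbb Z_m$ of frequencies.

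Suppose first that $\Omega$ is an interval. Let $\Omega'=[-w,w]$ with $w=\lfloor\varepsilon m/2\rfloor$. The circulant matrix with symbol $1_{\Omega+\Omega'}*1_{\Omega'}/|\Omega'|$ majorizes $B$, with excess trace at most $2w$. By Cauchy–Schwarz and Parseval, its $\ell_1$ operator norm is at most $\sqrt{m/|\Omega'|}$. Thus $\tau_B(\sqrt{2/\varepsilon})\le\varepsilon$, and these dictionaries are factorizable.

Now consider any $B\succeq0$ with constant diagonal $\alpha>0$ and off-diagonal entries bounded by $\mu$. Expanding $\operatorname{tr}((M-B)B)\ge0$ gives
$$\alpha\,\tau_B(K)\ge\|B-\alpha I\|_F^2/m-\mu K .$$
For a uniformly random symmetric $\Omega$, we have $\alpha\to1/2$ and $\mu\to0$ in probability. So $\tau_B(K)\ge1-\alpha-o(1)$ for fixed $K$, and $1-\alpha$ is the residual of ISTA. The obstruction lies in the choice of frequencies, since the eigenvectors are the same in both cases.

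#### 2.3.2 One step of FacNet

Let $\|D^\top D\|_{1\to1}\le1$, and take $(A,S)$ from Theorem 1, with $\kappa=\kappa(A)$. The rotated proximal step from zero is
$$z_1=\arg\min_u\ \tfrac12\|x-Du\|^2+\tfrac12u^\top Ru+\lambda\|Au\|_1 .$$
It is computed by soft-thresholding $S^{-1}AD^\top x$ and applying $A^\top$.

Suppose $x=Dz$, where $\mathbb E zz^\top$ is a multiple of $I$. Since $S\succeq\varepsilon I/13$, we have $\|z_1\|_1\le13\kappa^2\|z\|_1/\varepsilon$. Comparing with $u=z$ gives
$$\mathbb E F_x(z_1)\le\frac\varepsilon2\,\mathbb E\|z\|^2+\frac{14\kappa^2}{\varepsilon}\,\lambda\,\mathbb E\|z\|_1 .$$
The constants depend neither on $m$ nor on the sparsity of $z$, and the step has $O_\varepsilon(m)$ parameters. The bound is useful only for small $\lambda$, because $\kappa$ is bounded but not close to one.

#### 2.3.3 Graph Fourier transforms

Theorem 1 gives $\|R\|_F^2\le\|R\|\operatorname{tr}R\le3\varepsilon m$. The Laplacian of any graph of maximum degree $d$ is therefore diagonalized, up to Frobenius error $\eta\sqrt m$, by $m(2d/\eta)^{O(1)}$ plane rotations, for $0<\eta\le1$.

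For bounded-degree graphs whose spectral distributions converge to a law with interval support, with no outlying eigenvalues, the error is also small in operator norm. Such graphs have a full orthonormal basis of approximate eigenvectors, each supported on a bounded number of vertices. These vectors need not be close to true eigenvectors, and their supports need not be local in the graph.

## 3 Control of the Residual

We first select almost $m$ orthonormal approximate eigenvectors, then extend most of them to an orthogonal matrix, and finally absorb the remaining block. Each step uses a bounded number of nested, well-conditioned matrix operations. We begin by showing that such formulas can be realized at small depth.

### 3.1 Controlling the depth

Fix $m\ge6$ and $k=\lfloor m/3\rfloor$, so that $3k\le m\le4k$. Choose three disjoint blocks of $k$ coordinates. For $x\in\mathbb R^{k\times k}$ and distinct $a,b\in\{1,2,3\}$, let $H_{ab}(x)$ be the $m\times m$ matrix with $x$ in block $(a,b)$, $-x^\top$ in block $(b,a)$, and zeros elsewhere.

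**Definition 3.** Let $L\ge2$ and $p\ge1$.

- A skew-symmetric $H\in\mathbb R^{m\times m}$ is an *$(L,p)$-generator* if $\|H\|\le L^p$ and, for all $|t|\le1$ and $0<\eta\le1$, the matrix $e^{tH}$ is within $\eta$ of an orthogonal matrix of depth at most $(L/\eta)^p$.
- A matrix with at most $4k$ rows and columns is *$(L,p)$-tame* if, after padding it with zeros to size $4k\times4k$, each of its sixteen $k\times k$ blocks $x$ makes $H_{12}(x)$ an $(L,p)$-generator.
- A number is *moderate* if its absolute value is at most $L^p$.

We omit the parameters in closure rules. Each rule means that inputs with parameters $(L,p)$ give an output with parameters $(L,p')$, where **$p'$ depends only on $p$**.

**Proposition 4.**

1. *A matrix with moderate entries, and a moderate number of nonzero entries in each row and column, is tame. A symmetric $B\in\mathbb R^{m\times m}$ with $\|B\|_{1\to1}\le1$ is tame, with an absolute exponent.*
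2. *Tameness is preserved by transposition, by products of two matrices, and by linear combinations with a moderate number of terms and moderate coefficients.*
3. *If $X$ is symmetric and tame, and $f$ has moderate supremum and Lipschitz constant, then $f(X)$ is tame. In particular, so are $X^{-1}$ and $X^{-1/2}$ when $X\succ0$ and $\|X^{-1}\|$ is moderate.*
4. *A tame skew-symmetric $m\times m$ matrix is a generator.*

The proof is in Appendix A. By the first two rules, submatrices of tame matrices are tame.

In the rest of this section, $B$ is as in Theorem 1, $L\ge20$ is an integer, $h=1/L$, and $m\ge3L^2$. The rules are nested a bounded number of times, so all exponents are absolute constants.

### 3.2 Selecting approximate eigenvectors

We use the restricted invertibility principle of Bourgain and Tzafriri (1987), in the form proved by Spielman and Srivastava (2012). For nonzero $T\in\mathbb R^{m\times m}$ and $0<h<1$, there is a set $\sigma$ of at least $\lfloor(1-h)^2\|T\|_F^2/\|T\|^2\rfloor$ coordinates such that $\|Tu\|\ge h\|T\|_F\|u\|/\sqrt m$ for all $u$ supported on $\sigma$. In particular, if $\|T\|=1$ and $\|T\|_F^2\ge q$, then
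$$|\sigma|\ge(1-2h)q-1,\qquad\|Tu\|\ge h\sqrt{q/m}\,\|u\|\quad(u\in\mathbb R^\sigma).\tag{1}$$

**Lemma 5.** *There are $r\ge(1-8h)m$, a tame $V\in\mathbb R^{m\times r}$ with $V^\top V=I$, and a diagonal $\Lambda$ with $\|\Lambda\|\le1+h$, such that $\|BV-V\Lambda\|\le h/2$.*

**Proof.** Shift the grid $h\mathbb Z$ uniformly at random. A given eigenvalue is within $h^2$ of the grid with probability $2h$. Fix a shift for which at most $2hm$ eigenvalues are this close.

Let $I_j$ be the open intervals between consecutive grid points that meet $[-1,1]$. There are at most $3L$ of them. Put
$$f_j(t)=\min\big(1,\operatorname{dist}(t,\mathbb R\setminus I_j)/h^2\big),$$
and let $q_j$ count the eigenvalues at which $f_j=1$. Discard the intervals with $q_j<h^2m$. The others satisfy $\sum_jq_j\ge(1-5h)m$.

Apply (1) to each remaining $f_j(B)$, and let $Y_j$ consist of the selected columns. Its singular values lie in $[h^2,1]$, and its range lies in the spectral subspace of $I_j$. These subspaces are mutually orthogonal. Thus $Y=[Y_1\ Y_2\ \cdots]$ has a block diagonal Gram matrix $Y^\top Y\succeq h^4I$. Its number of columns is
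$$r\ge(1-2h)(1-5h)m-3L\ge(1-8h)m .$$

The matrix $Y$ is a sum of at most $3L$ products of an $f_j(B)$ with a partial permutation matrix, so it is tame. Hence so is the isometry $V=Y(Y^\top Y)^{-1/2}$. Its $j$th block $V_j$ has the same range as $Y_j$. Let $\Lambda$ equal the midpoint $c_j$ of $I_j$ on this block. The matrices $(B-c_jI)V_j$ have orthogonal ranges and norms at most $h/2$, which proves the bound. ∎

### 3.3 Completing the rotation

An arbitrary orthogonal completion of $V$ need not be tame. We obtain a tame one from a Cayley transform, after changing signs and giving up a few more columns. Choosing signs to control a Cayley transform is an idea of Kahan (2006) and O'Dorney (2014).

**Lemma 6.** *There are a generator $H$, a principal submatrix $\Lambda'$ of $\Lambda$, and a tame symmetric matrix $B'$ of size $s\le15hm$ such that, up to the order of the coordinates,*
$$\|e^{-H}Be^{H}-\Lambda'\oplus B'\|\le h .$$

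**Proof.** *Choice of signs.* Complete $V$ to any orthogonal matrix $\hat V$, and put $c=1-h$. Choose a diagonal sign matrix $\Sigma$ that maximizes the positive number $\det(I+c\hat V\Sigma)$, and let $U=\hat V\Sigma$. Flipping the $i$th sign multiplies the determinant by
$$1-2c\,e_i^\top(I+cU)^{-1}Ue_i=\big[(I+cU)^{-1}(I-cU)\big]_{ii},$$
so this entry is at most one. Summing over $i$, the eigenvalues $\zeta_j$ of $U$ satisfy
$$\sum_j\frac{1-c^2}{|1+c\zeta_j|^2}\le m .$$
An eigenvalue with $|1+\zeta_j|\le h$ contributes at least $1/(4h)$. Since $U$ is normal, at most $4hm$ singular values of $I+U$ are at most $h$.

Apply (1) to the spectral projection $T$ of $(I+U)^\top(I+U)$ for $(h^2,\infty)$. We obtain at least $(1-7h)m$ coordinates on which
$$\|(I+U)u\|\ge h\|Tu\|\ge h^2\|u\|/2 .$$
Intersect this set with $\{1,\dots,r\}$ to get $\sigma$, with $|\sigma|\ge(1-15h)m$. Let $J:\mathbb R^\sigma\to\mathbb R^m$ be the inclusion and let $Z=UJ$. The columns of $Z$ are signed columns of $V$. Hence $Z$ is tame and $\|BZ-Z\Lambda'\|\le h/2$, where $\Lambda'$ is the restriction of $\Lambda$ to $\sigma$.

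*The rotation.* Put $X=Z+J$ and $Y=Z-J$. The singular values of $X$ are at least $h^2/2$, so $X^+=(X^\top X)^{-1}X^\top$ is tame. The matrix $Y^\top X=Z^\top J-J^\top Z$ is skew-symmetric. Therefore
$$\Gamma=YX^+-(YX^+)^\top+(X^+)^\top(Y^\top X)X^+$$
is tame and skew-symmetric. It satisfies $\Gamma X=Y$, that is, $(I+\Gamma)J=(I-\Gamma)Z$. Consequently
$$O=(I-\Gamma)^{-1}(I+\Gamma)=(I+\Gamma^\top\Gamma)^{-1}(I+\Gamma)^2$$
is tame and orthogonal, and $OJ=Z$.

Let $\varphi(t)=2\int_0^1(1+|t|u^2)^{-1}du$, a bounded Lipschitz function, and put $H=\Gamma\varphi(\Gamma^\top\Gamma)$. On an eigenvector of $\Gamma$ with eigenvalue $i\mu$, the matrix $H$ acts as $2i\arctan\mu$. Thus $e^H=O$. Since $H$ is tame and skew-symmetric, it is a generator.

*The error.* Let $B'$ be the principal submatrix of the tame matrix $O^\top BO$ on the complement of $\sigma$. The symmetric matrix $E=O^\top BO-\Lambda'\oplus B'$ vanishes on that block, and $\|EJ\|=\|BZ-Z\Lambda'\|\le h/2$. With $Q=JJ^\top$ we have $E=EQ+QE(I-Q)$, so $\|E\|\le h$. ∎

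### 3.4 Absorbing the remaining block

We combine $B'$ with coordinates that are already diagonal, in the spirit of absorption arguments in operator theory (Davidson, 1985). The point is that inserting a number into a sorted list moves each entry by at most one spacing.

**Lemma 7.** *Let $t_0\le t_1<\dots<t_N\le t_{N+1}$ have consecutive differences at most $\gamma$, and suppose $t_{j+1}-t_j\ge\omega>0$ for $1\le j<N$. Index $\mathbb R^{N+1}$ by $0,\dots,N$. Let $W_j(x)$ rotate the coordinates $j-1,j$ through the angle*
$$\theta_j(x)=\tfrac\pi2\min\big(1,(x-t_j)_+/\omega\big),$$
*and let $W(x)=W_N(x)\cdots W_1(x)$. Then, for $x\in[t_0,t_{N+1}]$,*
$$-\omega I\preceq\operatorname{diag}(t_1,\dots,t_{N+1})-W(x)\operatorname{diag}(x,t_1,\dots,t_N)W(x)^\top\preceq(\gamma+\omega)I .$$

**Proof.** Let $x\in[t_j,t_{j+1}]$. We claim that the conjugated matrix is within $\omega$ of $\operatorname{diag}(t_1,\dots,t_j,x,t_{j+1},\dots,t_N)$. This suffices, because entry $i$ of the latter lies in $[t_i,t_{i+1}]$.

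For $j=0$ we have $W(x)=I$. For $j\ge1$, the rotations before $W_j$ are quarter turns, which move $x$ to position $j-1$, and those after $W_j$ are trivial. If $x\ge t_j+\omega$, then $W_j$ is also a quarter turn and the two matrices agree. Otherwise they differ only in one $2\times2$ block, where both lie between $t_jI$ and $(t_j+\omega)I$. ∎

**Proof of Theorem 1.** Put $\omega=\varepsilon/13$, $L=\lceil75/\omega^2\rceil$ and $g=g_\varepsilon(B)\le2$. If $m<3L^2$, diagonalize $B$ exactly, at depth at most $m^2$, and add $\omega I$. Otherwise apply Lemma 6. Round the entries of $\Lambda'$ to the nearest multiples of $\omega$, obtaining $\Lambda''$, and put $G=\Lambda''\oplus B'$. Then
$$\|e^{-H}Be^H-G\|\le2\omega.\tag{2}$$
If $s=0$, set $N=0$, $W=I$ and $S_1=G$, and go to the last step.

*Heavy values.* The matrix $\Lambda''$ takes at most $4/\omega$ values. Call a value heavy if it occurs at least $s$ times. The other values and the block $B'$ together occupy at most $5s/\omega\le\omega m$ coordinates. In particular, heavy values exist. List them as $t_1<\dots<t_N$, and put $t_0=b_--2\omega$ and $t_{N+1}=b_++2\omega$.

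By (2) and Weyl's inequality, the spectrum of $G$ lies in $[t_0,t_{N+1}]$, and all but $\omega m$ eigenvalues of $B$ are within $2\omega$ of a heavy value. Each interval $(t_j+2\omega,t_{j+1}-2\omega)$ thus lies in $[b_-,b_+]$ and contains at most $\varepsilon m$ eigenvalues. It follows that $t_{j+1}-t_j\le g+4\omega$.

*Absorption.* Select $s$ coordinates for each heavy value. Together with the coordinates of $B'$, they carry the block $\operatorname{diag}(B',t_1I_s,\dots,t_NI_s)$ of $G$, whose size is $(N+1)s\le\omega m$.

Let $H_j$ be the skew-symmetric matrix with $\theta_j(B')$ in position $(j-1,j)$ of this block, $-\theta_j(B')$ in position $(j,j-1)$, and zeros elsewhere. It is tame, hence a generator. Put $W=e^{H_N}\cdots e^{H_1}$. Let $S_1$ be the diagonal matrix obtained from $G$ by replacing the selected block with $\operatorname{diag}(t_1I_s,\dots,t_{N+1}I_s)$. Applying Lemma 7 to each eigenvalue of $B'$ gives
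$$-\omega I\preceq S_1-WGW^\top\preceq(g+5\omega)I,\qquad\operatorname{rank}(S_1-WGW^\top)\le\omega m.\tag{3}$$

*Passing to layers.* The matrix $We^{-H}$ is a product of $N+1\le5/\omega$ exponentials of generators. Approximate each to accuracy $\omega/(2N+2)$. The product is an orthogonal matrix $A$ of depth at most $\varepsilon^{-C}$, with $\|A-We^{-H}\|\le\omega/2$. By (2), $\|ABA^\top-WGW^\top\|\le3\omega$.

Take $S=S_1+5\omega I$. Then (3) yields $\omega I\preceq R\preceq(g+13\omega)I$ and
$$\operatorname{tr}R\le8\omega m+(g+5\omega)\omega m\le11\omega m\le\varepsilon m .\qquad∎$$

## 4 Adversarial Dictionaries

Two features of Theorem 1 are forced: the term $g_\varepsilon(B)$ and the exponential distortion.

**An isolated eigenvalue.** The first example shows that the coefficient of $g_\varepsilon(B)$ cannot be lowered.

**Proposition 8.** *Let $m\ge2$, $0<g\le1$ and $B=(1-g)I+g\mathbf 1\mathbf 1^\top/m$, so that $\|B\|_{1\to1}=1$ and $g_\varepsilon(B)=g$. Every factorization of $B$ has $\|R\|\ge g(1-\kappa(A)^2/m)$.*

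**Proof.** The unit vector $v=A\mathbf 1/\sqrt m$ has $\|v\|_\infty\le\kappa(A)/\sqrt m$. We have $ARA^\top=S'-gvv^\top\succeq0$ with $S'$ diagonal. Hence $v^\top S'v\ge g$, so some $S'_{ii}\ge g$. Then $\|R\|\ge S'_{ii}-gv_i^2$. ∎

**A graph of large girth.** In the second example, each atom is correlated with only three others.

**Theorem 9.** *For every $0<\varepsilon\le1/240$ there are arbitrarily large $B\succeq0$, with $\|B\|_{1\to1}=1$ and four nonzero entries per row, such that every factorization with $\operatorname{tr}R\le\varepsilon m$ satisfies*
$$\kappa(A)\ge\tfrac14\,2^{1/(320\varepsilon)} .$$
*In particular, $A$ has depth at least $1/(160\varepsilon)-4$.*

The proof is in Appendix B. Let $\kappa^*(\varepsilon)$ be the least distortion that guarantees $\operatorname{tr}R\le\varepsilon m$ for all Gram matrices with $\|B\|_{1\to1}\le1$. Theorems 1 and 9 give
$$\log\log\kappa^*(\varepsilon)=\Theta\big(\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

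## 5 Conclusions

A family of dictionaries has factorizations with arbitrarily small mean residual and dimension-free distortion exactly when its Gram matrices have tight $\ell_1$-bounded majorants. The condition is convex, and when it holds the rotations can be applied in linear time.

These are existence results. The exponent $C$ from our proof is large, and we do not show that training finds the factorization. The optimal exponent remains open. It also remains open whether a spectral gap with a fixed proportion of eigenvalues on each side can obstruct a small residual in operator norm, since Proposition 8 uses a single outlying eigenvalue.

## Appendix A. Proof of the rules for tame matrices

Product formulas and edge colouring come from Hamiltonian simulation (Lloyd, 1996; Aharonov and Ta-Shma, 2003). Multiplication by a commutator on three registers is the device of Ben-Or and Cleve (1992). Kang and Su (2025) develop a related arithmetic for off-diagonal Hamiltonian blocks, using auxiliary qubits. Here no auxiliary coordinates are available, and we use two results from the Kadison–Singer literature.

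**Paving** (Marcus et al., 2015b, Theorem 6.1). For a Hermitian matrix $T$ with zero diagonal and $0<\theta<1$, there is a partition of the coordinates into $O(\theta^{-4})$ parts whose coordinate projections satisfy $\|Q_aTQ_a\|\le\theta\|T\|$.

**Rounding** (Kyng et al., 2020, Theorem 1.4). For vectors $u_e$ and independent, finitely supported real random variables $\xi_e$, some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|^{1/2}.$$

### A.1 Generators

In a product of orthogonal matrices, depths and approximation errors are subadditive. This gives the following closure rules.

*Linear combinations.* For skew-symmetric $K_j$, the Lie–Trotter bound is
$$\Big\|e^{\sum_j K_j}-\Big(\prod_j e^{K_j/r}\Big)^r\Big\|\le\frac1r\Big(\sum_j\|K_j\|\Big)^2 .$$
Take $K_j=tc_jH_j$, with a moderate number of generators $H_j$ and moderate $c_j$. Some $r\ge\max_j|c_j|$, polynomial in $L/\eta$, makes the error at most $\eta/2$. Approximate each factor to accuracy $\eta/2$ divided by the number of factors. The total depth is polynomial in $L/\eta$, so $\sum_jc_jH_j$ is a generator.

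*Sparse matrices.* A skew-symmetric matrix with at most $d$ nonzero entries per row is, by greedy edge colouring, a sum of at most $2d$ such matrices supported on matchings. Their exponentials are layers. So it is a generator when $d$ and its entries are moderate.

*Commutators.* Let $H,K$ be generators of norm at most $M$. For $0\le sM\le1$, Taylor expansion gives
$$\|e^{sH}e^{sK}e^{-sH}e^{-sK}-e^{s^2[H,K]}\|=O(s^3M^3).$$
With $s=\sqrt{t/r}$, the $r$th power approximates $e^{t[H,K]}$ within $O(M^3/\sqrt r)$, for $0\le t\le1$. Negative $t$ follows by inversion. Approximating the $4r$ factors as before shows that $[H,K]$ is a generator.

*Conjugation.* Conjugating a generator by a permutation, or by the exponential of a generator, gives a generator. This follows from $e^{tWHW^\top}=We^{tH}W^\top$.

*Limits.* Suppose that, for every $0<\eta\le1$, the matrix $H$ is within $\eta$ of an $(L/\eta,p)$-generator. Then $H$ is an $(L,3p)$-generator. Indeed, $\|e^{tH}-e^{tH'}\|\le\|H-H'\|$ for skew-symmetric matrices and $|t|\le1$, and using accuracy $\eta/2$ twice costs depth $(4L/\eta^2)^p$. The limit rule passes blockwise to tame matrices.

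### A.2 Rules 1 and 2

All the matrices $H_{ab}(x)$ are conjugate by permutations, and
$$H_{12}(x^\top)=-H_{21}(x),\qquad[H_{12}(x),H_{23}(y)]=H_{13}(xy).$$
With A.1, this proves rule 2 and the sparse case of rule 1 for $k\times k$ matrices. The general case follows block by block.

Now let $B$ be symmetric with $\|B\|_{1\to1}\le1$, and let $d\ge1$ be an integer. For $i<j$ with $B_{ij}\ne0$, put $u_{ij}=e_i+\operatorname{sign}(B_{ij})e_j$, and let $M=\sum|B_{ij}|u_{ij}u_{ij}^\top$. Then $B-M$ is diagonal, $M_{ii}\le1$ and $\|M\|\le2$.

Let $\xi_{ij}$ be the unbiased random rounding of $|B_{ij}|$ to an adjacent multiple of $1/d$. Its variance is at most $|B_{ij}|/d$, and $(u_{ij}u_{ij}^\top)^2=2u_{ij}u_{ij}^\top$. By the rounding theorem, some outcome $M'=\sum\xi_{ij}u_{ij}u_{ij}^\top$ has $\|M'-M\|\le8/\sqrt d$.

In particular $M'_{ii}\le9$, so each row of $M'$ has at most $9d$ nonzero off-diagonal entries. The sparse matrix $B-M+M'$ is within $8/\sqrt d$ of $B$. The limit rule shows that $B$ is tame.

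### A.3 Rule 3

*Size $k$.* Let $x\in\mathbb R^{k\times k}$ be symmetric and tame, and let $s$ be moderate. With $W=e^{sH_{12}(x)}$,
$$WH_{13}(I)W^\top=H_{13}(\cos sx)-H_{23}(\sin sx).$$
Adding and subtracting the identities for $s$ and $-s$ shows that $\cos sx$ and $\sin sx$ are tame.

Let $M\ge1$ be a moderate bound for $\|x\|$. Extend $f$ from $[-M,M]$ by reflection to a $4M$-periodic Lipschitz function. A Fejér mean of order polynomial in $L/\eta$ approximates it within $\eta$, and has coefficients bounded by $2\|f\|_\infty$. Apply the preceding rules with $L/\eta$ in place of $L$, and then the limit rule. This shows that $f(x)$ is tame. In particular, $x^{-1}$ is tame if $x\succ0$ and $\|x^{-1}\|$ is moderate.

*Inverses of any size.* Let $X\succ0$ be tame with $\|X^{-1}\|$ moderate. Pad it with an identity block to size $4k$, and write
$$X=\begin{pmatrix}a&b\\b^\top&c\end{pmatrix},\qquad a\in\mathbb R^{k\times k}.$$
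The blocks of $X^{-1}$ are fixed polynomials in $a^{-1}$, $b$, $b^\top$ and $(c-b^\top a^{-1}b)^{-1}$. The eigenvalues of $a$ and of the Schur complement are at least the smallest eigenvalue of $X$. Three such reductions leave only inverses of size $k$, so $X^{-1}$ is tame.

*Functions of any size.* Multiplying $f$ by a cutoff equal to one on the spectrum, we may assume that it is supported in an interval with moderate endpoints. Let $M$ bound its supremum and Lipschitz constant. For $0<y\le1$, consider its Poisson integral
$$f_y(t)=\frac y\pi\int\frac{f(s)}{(t-s)^2+y^2}\,ds .$$
Since $|f(t+u)-f(t)|\le2M\sqrt{|u|}$, we have $\|f-f_y\|_\infty\le3M\sqrt y$. The integrand, including the factor $y/\pi$, is $O(M/y^2)$-Lipschitz in $s$, uniformly in $t$.

Take $1/y$ and the number of nodes of a Riemann sum to be polynomial in $L/\eta$. Then $f(X)$ is within $\eta$ of a linear combination of the matrices $((X-sI)^2+y^2I)^{-1}$. This combination is tame with $L/\eta$ in place of $L$, and the limit rule concludes.

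### A.4 Rule 4

Let $H\ne0$ be tame and skew-symmetric. Then $iH$ is Hermitian with zero diagonal. By paving, there is a partition into a number of parts polynomial in $L/\eta$ such that $\|Q_aHQ_a\|\le\eta$ for all $a$. Splitting each part into at most four, we may assume that all parts have size at most $k$. Then $H$ is within $\eta$ of
$$\sum_{a<b}(Q_aHQ_b+Q_bHQ_a).$$
Each summand is conjugate by a permutation to $H_{12}(x)$, where $x$ is a submatrix of $H$ padded with zeros. Since $x$ is tame, the summand is a generator. The rules for linear combinations and limits show that $H$ is a generator. ∎

## Appendix B. Proof of the lower bound on the distortion

The argument adapts the Chebyshev estimate that Brooks and Lindenstrauss (2013) use for exact eigenvectors. Write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kind, and $\|\cdot\|_*$ for the trace norm.

*The dictionary.* Put $\ell=\lfloor1/(80\varepsilon)\rfloor\ge3$. Take a cubic bipartite graph on $m$ vertices with girth greater than $4\ell+4$. Every cubic bipartite graph has a signed adjacency matrix $X$ with $\|X\|\le2\sqrt2$ (Marcus et al., 2015a). Set
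$$B=(3I+X)/6,\qquad Y=X/(2\sqrt2).$$

*A test matrix with small entries.* Let $N_j$ count signed non-backtracking walks of length $j$. Its generating function is $\sum_jN_ju^j=(1-u^2)(I-uX+2u^2I)^{-1}$. Comparing with the generating function of the $T_j$ gives, for $j\ge1$,
$$2^{1+j/2}T_j(Y)=N_j-N_{j-2}-N_{j-4}-\cdots .$$
By the girth assumption, two vertices are joined by at most one such walk of length at most $2\ell+2$. So the entries of $T_j(Y)$ are bounded by $2^{-1-j/2}$ for $1\le j\le2\ell+2$. For $3\le j\le2\ell$, the entries of
$$\Phi_j=(I-Y^2)T_j(Y)=\tfrac12T_j(Y)-\tfrac14T_{j+2}(Y)-\tfrac14T_{j-2}(Y)$$
are therefore bounded by $2^{-j/2}$. Since $\operatorname{tr}Y^2=3m/8$,
$$\operatorname{tr}\big(T_\ell(Y)\Phi_\ell\big)=\tfrac12\operatorname{tr}(I-Y^2)+\tfrac12\operatorname{tr}\Phi_{2\ell}\ge\tfrac5{16}m-\tfrac1{16}m=\tfrac m4.\tag{4}$$

*Comparison with a factorization.* Let $(A,S)$ be a factorization with $\operatorname{tr}R\le\varepsilon m$. The matrix
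$$M_0=\frac{6A^\top SA-3I}{2\sqrt2}=Y+\frac3{\sqrt2}R$$
is diagonal in the basis formed by the rows of $A$, and $M_0\succeq Y\succeq-I$. Let $M$ be obtained by lowering its eigenvalues above one to one. Comparing diagonal entries in this basis, and using $Y\preceq I$, gives $\operatorname{tr}(M_0-M)\le\operatorname{tr}(M_0-Y)$. Hence $E=M-Y$ has $\|E\|_*\le3\sqrt2\,\varepsilon m\le5\varepsilon m$.

The Chebyshev recurrence gives
$$T_\ell(M)-T_\ell(Y)=EU_{\ell-1}(Y)+2\sum_{j=1}^{\ell-1}T_j(M)\,E\,U_{\ell-1-j}(Y).$$
On $[-1,1]$ we have $|T_j(y)|\le1$ and $|(1-y^2)U_j(y)|\le1$. It follows that
$$\big|\operatorname{tr}\big((T_\ell(M)-T_\ell(Y))\Phi_\ell\big)\big|\le2\ell\|E\|_*\le10\ell\varepsilon m\le m/8.\tag{5}$$

Finally, $T_\ell(M)=A^\top\Delta A$ with $\Delta$ diagonal and $\|\Delta\|\le1$. The absolute values of its entries thus sum to at most $m\kappa(A)^2$. By (4) and (5),
$$m/8\le\operatorname{tr}\big(T_\ell(M)\Phi_\ell\big)\le m\,\kappa(A)^2\,2^{-\ell/2}.$$
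Therefore $\kappa(A)\ge2^{\ell/4-3/2}\ge\frac14\,2^{1/(320\varepsilon)}$. The bound on the depth follows from $\kappa(A)\le2^{\operatorname{depth}(A)/2}$. ∎
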